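# Learning with compact hard pointwise constraints: a complexity dichotomy and a density threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The complexity of learning from supervised examples is studied when the output must lie, on a finite set of unsupervised examples, in a fixed compact semialgebraic set $K\subset\mathbb R^n$. The loss is quadratic, the labels are bounded, and the input dimension $d$ is fixed. For Sobolev regularization of order $k>d/2$ with $d\ge n+6$, and for the Gaussian kernel with $d\ge3$, it is shown that, unless P = NP, the optimum can be approximated within a constant factor in polynomial time exactly when $K$ is convex. In the Sobolev case, this boundary moves at a sharp density of the unsupervised examples. Let their fill distance be at most $\mu^{-\theta}$, where $\mu$ is the weight of the loss. For $\theta<1/(2k-d)$, convexity remains necessary. For $\theta>1/(2k-d)$, and for regular constraints whose components have abelian fundamental groups, the problem is approximable exactly when every component of $K$ has the homotopy type of a point or of a torus.

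**Index Terms**—Hard and soft constraints, nonconvex constraints, hardness of approximation, Sobolev spaces, Gaussian kernel, homotopy.

## I. INTRODUCTION

Learning from constraints adds prior knowledge to the supervised examples of a kernel machine [2], [3]. Gnecco, Gori, Melacci, and Sanguineti [1] considered knowledge that is imposed exactly on a finite set of points, which stands in for a universal quantifier. Their representer theorem covers nonlinear constraints and reduces learning to finding the constraint reactions. For linear constraints, they obtained the reactions from a linear system or a quadratic program. This leaves a basic question: *for which hard constraints can the learning problem be solved efficiently?*

Several partial answers are known. Logic rules with convex translations were identified in [4]. Smooth interpolants of nearly least norm can be computed efficiently [5], also when the values are confined to slightly enlarged convex sets [6]. For outputs on a manifold, there are local optimization methods [7] and error bounds for projected kernel approximants of smooth data [8]. These works do not determine which nonconvex constraints allow approximate global optimization.

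We answer the question for compact semialgebraic constraints $f(x)\in K\subset\mathbb R^n$, in the Sobolev setting with $d\ge n+6$ and in the Gaussian setting with $d\ge3$. *Every* nonconvex $K$ makes the optimal value NP-hard to approximate: within a power of the input size in the first setting, and within an almost exponential factor in the second. We then show that dense unsupervised examples can remove this obstruction in the Sobolev setting, and we find the exact exponent at which they do so. Beyond it, for regular constraints with abelian fundamental groups, only the homotopy type of $K$ matters.

The closest dichotomy known to us is due to Bodirsky, Jonsson, and von Oertzen [9]. They proved that linear programming becomes NP-hard when a semialgebraic relation that is not essentially convex is added to it. In their setting, arbitrary linear equations and inequalities among coordinates are available. Here there is a single rule, and different points interact only through the regularizer. A link between topology and hardness of approximation was found by Brady, Guth, and Manin [10], for Lipschitz maps from a triangulated manifold to a sphere. Our proofs borrow the use of exact covers in gap reductions from [11], the flat limit of Gaussian interpolation from [12], Ishikawa's minimum-cut algorithm [13], and Calderón–Zygmund decompositions as used in [5], [6].

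Section II states the problem. Section III gives the convexity dichotomy, and Section IV extends it to the Gaussian kernel. Section V treats dense unsupervised examples. Section VI contains case studies and Section VII a discussion. All proofs are in the Appendix.

## II. FORMULATION OF THE LEARNING PROBLEM

Let $\mathcal X=[0,1]^d$, let $k>d/2$ be an integer, and let $\|\cdot\|$ be the norm of $W^{k,2}(\mathcal X,\mathbb R^n)$. The prior knowledge is a nonempty compact semialgebraic set $K\subset\mathbb R^n$, described by polynomials with rational coefficients. We call $K$ *regular* if it has such a description
$$K=\{z:\ \phi_i(z)=0\ (i\le m),\quad \check\phi_i(z)\ge0\ (i\le\check m)\}$$
in which, at every point of $K$, the gradients of the $\phi_i$ and of the active $\check\phi_i$ are linearly independent. This is the Jacobian hypothesis of [1, Theorem IV.1].

An instance consists of a finite set $\mathcal X_H\subset\mathcal X$ of hard points, a finite list $\mathcal X_S$ of points $x_\kappa\in\mathcal X$ with labels $|y_\kappa|\le R$, and a weight $\mu\ge1$. These data are rational, and $N$ is their total bit length. The quantities $K,d,k,R$ are fixed, with $R$ large enough in terms of $K$. Put $\omega=\mu/|\mathcal X_S|$ and
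$$E(f)=1+\|f\|^2+\omega\sum_\kappa|f(x_\kappa)-y_\kappa|^2 .$$
The constant $1$ keeps the objective away from zero and does not affect its minimizers.

**Problem LMPC (Learning with Mixed hard/soft Pointwise Constraints [1]).** Minimize $E(f)$ subject to $f(x)\in K$ for all $x\in\mathcal X_H$.

Let $E^o$ be the optimal value. The problem is *tractable* if, for some constant $C$, a polynomial-time algorithm returns a description of a feasible $\hat f$ and a number $\hat E$ with
$$E(\hat f)\le\hat E\le CE^o.$$
Our hardness results apply already to the computation of $\hat E$. Tractability is unchanged if $\|\cdot\|$ is replaced by an equivalent norm.

The *fill distance* of the hard points is $h=\max_{x\in\mathcal X}\operatorname{dist}(x,\mathcal X_H)$. For $\theta\ge0$, **Problem LMPC$_\theta$** is the restriction of LMPC to instances with $h\le\mu^{-\theta}$. We set
$$\theta^*=\frac1{2k-d}.$$

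## III. THE CONVEXITY DICHOTOMY

The positive half is standard.

**Proposition III.1.** If $K$ is convex, then Problem LMPC is tractable. The same holds when $\|\cdot\|$ is the norm of the Gaussian kernel.

For the converse, suppose that a hard point is very close to an example with label $y$. The constraint then reads approximately $av+y\in K$, where $v$ is a rescaled derivative of $f$ and the scalar $a$ depends on the displacement. Thus an instance can confine $v$ to several translated and scaled copies of $K$. The next lemma shows that such copies always encode a binary choice.

**Lemma III.2 (Two-point lemma).** Let $K\subset\mathbb R^n$ be any compact nonconvex set. There exist $z\ne0$, nonzero reals $a_1,\dots,a_q$, and $y_1,\dots,y_q\in\mathbb R^n$ such that
$$\{v:\ a_lv+y_l\in K\ \text{ for } l=1,\dots,q\}=\{0,z\}. \tag{1}$$
If $K$ is semialgebraic over $\mathbb Q$, these data can be chosen algebraic, and there are $C,c>0$ such that, for $0\le\varepsilon\le1$,
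$$\max_l\operatorname{dist}(a_lv+y_l,K)\le\varepsilon\ \Longrightarrow\ \operatorname{dist}(v,\{0,z\})\le C\varepsilon^c. \tag{2}$$

**Theorem III.3.** Let $K$ be nonconvex, $d\ge n+6$, and $0\le\theta<\theta^*$. There is $c>0$ such that approximating $E^o$ within a factor $N^c$ is NP-hard for Problem LMPC$_\theta$, and hence for Problem LMPC.

No regularity of $K$ is required.

## IV. EXTENSION TO THE GAUSSIAN KERNEL

The Gaussian kernel arises in [1] as the Green's function of an operator of infinite order. In this case the required input dimension does not depend on $n$, and the gap is much larger.

**Theorem IV.1.** Let $\|\cdot\|$ be the norm induced on each component by the kernel $e^{-|x-x'|^2/2}$. Let $d\ge3$ and let $K$ be nonconvex. For every $\varepsilon>0$, approximating $E^o$ within a factor $2^{N^{1-\varepsilon}}$ is NP-hard for Problem LMPC.

**Remark IV.2.** This reduction uses exponentially close points and an exponentially large $\mu$. In Theorem III.3, all weights and inverse distances are polynomially bounded.

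## V. DENSE UNSUPERVISED EXAMPLES

We return to the Sobolev norm. By a *torus* we mean $\mathbb T^r=\mathbb R^r/\mathbb Z^r$ with $r\ge0$, so a point is a torus.

### A. An algorithm for nonconvex constraints

**Theorem V.1.** Let $K$ be regular, and let each of its components be homotopy equivalent to a torus. For all $d$ and $k>d/2$, there is $c_0>0$ such that Problem LMPC is tractable on the instances with $h\le c_0\mu^{-\theta^*}$.

The algorithm solves one convex relaxation, uses minimum cuts to decide how the solution winds around $K$, and then rounds the result. Its output satisfies the hard constraints exactly. The labels need not be consistent with $K$ or with each other.

### B. A topological obstruction

**Theorem V.2.** Let $K$ be regular, and suppose that one of its components has $\pi_j\ne0$ for some $2\le j\le d-2$. For every $\theta\ge0$, approximating $E^o$ within any constant factor is NP-hard for Problem LMPC$_\theta$.

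### C. The classification

**Theorem V.3.** Assume P $\ne$ NP and $d\ge n+6$.

(i) For $0\le\theta<\theta^*$, Problem LMPC$_\theta$ is tractable if and only if $K$ is convex.

(ii) Let $K$ be regular, and let its components have abelian fundamental groups. For $\theta>\theta^*$, Problem LMPC$_\theta$ is tractable if and only if every component of $K$ is homotopy equivalent to a torus.

The critical fill distance is reached by a grid of about $\mu^{d/(2k-d)}$ unsupervised examples.

## VI. CASE STUDIES

The table applies the results to some common rules, in the Sobolev setting with $d\ge n+6$. In the first three rows, the outputs are also required to lie in $[0,1]$.

| Rule | $\theta<\theta^*$ | $\theta>\theta^*$ |
|---|---|---|
| Implication, Łukasiewicz form: $f_1\le f_2$ | tractable | tractable |
| Implication, product form: $f_1(1-f_2)=0$ | NP-hard | not covered (singular) |
| Relaxed mutual exclusion: $f_1f_2\le1/4$ | NP-hard | tractable |
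| Phase: $f_1^2+f_2^2=1$ | NP-hard | tractable |
| Unit vector in $\mathbb R^n$, $n\ge3$ | NP-hard | NP-hard |
| Orthogonal $3\times3$ matrix | NP-hard | NP-hard |

The first two rows translate the same Boolean rule, so the choice of translation alone can decide tractability. The third and fourth rows exhibit the transition at $\theta^*$.

## VII. DISCUSSION

In the settings above, the convex cases solved in [1] cannot be extended to any compact nonconvex rule without restricting the instances, unless P = NP. Density of the unsupervised examples is one restriction that helps, and it is the regime that motivates pointwise constraints. Adding hard points changes the optimum, so Theorem V.1 does not solve sparse instances.

These are worst-case statements about global optimization. The hard instances below the threshold contain a designed cluster of points, and the constant in Theorem V.1 is not claimed to be practical. We have not classified unbounded sets $K$, the Sobolev problem for $d<n+6$, or the Gaussian problem for $d\le2$. Above the threshold, singular constraints and aspherical components with nonabelian fundamental group also remain open.

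## APPENDIX: TECHNICAL DEFINITIONS AND PROOFS

The letters $C,c$ denote positive constants independent of the instance. Put $p=2k>d$. Fix a piecewise polynomial $C^k$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$.

We use the inequalities of Gagliardo–Nirenberg, Morrey, Moser, and Sobolev [14], [15]:
$$\int_{\mathcal X}|Df|^p\le C\|f\|_\infty^{p-2}\|f\|^2, \tag{3}$$
$$(\operatorname{osc}_Qf)^{p'}\le C\ell^{p'-d}\int_Q|Df|^{p'}\qquad(p'>d), \tag{4}$$
$$\|\Phi\circ f\|\le C(1+\|f\|), \tag{5}$$
$$|f(x)-f(x')|\le C\|f\|\,|x-x'|^{1/2}. \tag{6}$$
In (4), $Q$ is a box with sides comparable to $\ell$. In (5), $\Phi$ is of class $C^k$, and $C$ depends on $\Phi$ and on a bound for $\|f\|_\infty$. Finally, if $h$ is small enough and $g$ vanishes on $\mathcal X_H$, then [16]
$$\|g\|_\infty\le Ch^{k-d/2}\|g\|. \tag{7}$$

**Proof of Proposition III.1.** In the Sobolev case, pass to the equivalent norm of the Matérn kernel. For either kernel, let $G$ be the Gram matrix of the distinct examples. The least squared norm of a function with values $\mathbf z$ at these points is $\mathbf z^TG^{-1}\mathbf z$, summed over components.

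The entries of $G$ can be computed to polynomially many bits. Also $\|G^{-1}\|\le2^{\operatorname{poly}(N)}$, as one sees by interpolating with bumps, or with polynomials times a Gaussian. So we must minimize a convex quadratic on a box of size $2^{\operatorname{poly}(N)}$, subject to $z_x\in K$ for $x\in\mathcal X_H$.

Replace the constraints by the convex penalty $\Lambda\sum_x\operatorname{dist}(z_x,K)$, where $\Lambda$ exceeds the Lipschitz constant of the quadratic. The ellipsoid method [17] minimizes the penalized function within additive error $1$. Moving each $z_x$ to its nearest point in $K$ does not increase that function. Return the interpolant of least norm. ∎

**Proof of Lemma III.2.** Let $\mathcal W$ be the family of nonconvex sets that are finite intersections of homothets $\lambda K+y$, $\lambda\ne0$. Every nonconvex finite intersection of homothets of a member is again a member. It suffices to find a member with two points, since a translation then gives (1).

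Choose a member of least affine dimension $r\ge1$, and identify its affine hull with $\mathbb R^r$. Every member contained in $\mathbb R^r$ has a convex hull with nonempty interior. We claim that
$$W\in\mathcal W,\ W\subset\mathbb R^r\ \Longrightarrow\ \partial\operatorname{conv}W\subset W. \tag{8}$$
Otherwise, take $x\in\partial\operatorname{conv}W\setminus W$ and a supporting hyperplane $H$ at $x$. Since $x\in\operatorname{conv}(W\cap H)$, the closed set $W\cap H$ is nonconvex. It therefore contains points $a,b$ whose midpoint $m$ is not in $W$. The set $W\cap(2m-W)$ contains $a$ and $b$, omits $m$, and lies in $H$. This contradicts the choice of $r$.

By (8), a centrally symmetric member in $\mathbb R^r$ meets every ray from its center.

Suppose that $r\ge2$. Reflecting about a missing midpoint as above and translating, we obtain a member $W=-W$ with $0\notin W$. Its convex hull is the unit ball of a norm $|\cdot|_W$, whose unit sphere $S$ lies in $W$ by (8). Let $\lambda=\min_W|\cdot|_W>0$. The set $W\cap\lambda^{-1}W$ is a nonempty symmetric subset of $S$, so it is a member. It meets every ray from $0$, and hence equals $S$.

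Fix $t\in S$. The sphere $S$ is connected, and $|x-t|_W$ takes the values $0$ and $2$ on it. So $S\cap(t-S)$ is nonempty. This set is symmetric about $t/2$ and omits $t/2$, so it is a member and must meet the line $\mathbb Rt$. But no real $s$ satisfies $|s|=|1-s|=1$.

Thus $r=1$. A member $W\subset\mathbb R$ has a gap $(\alpha,\beta)$ with $\alpha,\beta\in W$. Its intersection with a homothet whose convex hull is $[\alpha,\beta]$ equals $\{\alpha,\beta\}$.

For semialgebraic $K$ and fixed $q$, (1) is a first-order condition on the data, so it has an algebraic solution. The vectors $v$ in (2) lie in a fixed ball, and (2) is the Łojasiewicz inequality on that ball [18]. ∎

We assume from now on that the pairs $(a_l,y_l)$ are distinct.

**Proof of Theorem III.3.** We reduce from Exact Cover [19]: given $S_1,\dots,S_M\subset\{1,\dots,L\}$, decide whether some subfamily covers each element exactly once. Put $\iota_{ie}=1$ if $e\in S_i$, and $\iota_{ie}=0$ otherwise.

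*A planar system.* For continuous $V_1,V_2:\mathbb R^2\to\mathbb R^n$, consider the following conditions, for all $i\le M$ and $e\le L$:

- (T1) $V_2(i,s)\in\{0,z\}$ for $s\in[1,L]$;
- (T2) $V_1(t,e)\in\{0,z\}$ for $t\in[i-\frac12,i]$;
- (T3) $(V_1+\iota_{ie}V_2)(t,e)\in\{0,z\}$ for $t\in[i,i+\frac12]$;
- (T4) $V_2(i+\frac12,e)=0$, $\ V_1(\frac12,e)=0$, $\ V_1(M+\frac12,e)=z$.

Suppose that they hold within $|z|/10$. By continuity, each segment in (T1), (T2), (T3) carries a single bit, say $\sigma_i$, $\beta_{ie}$, $\beta'_{ie}$. Comparing values where the segments meet gives
$$\beta'_{ie}=\beta_{ie}+\iota_{ie}\sigma_i,\qquad\beta_{i+1,e}=\beta'_{ie},\qquad\beta_{1e}=0,\qquad\beta'_{Me}=1,$$
because the two sides of each equation are integers differing by at most $3/10$. Hence $\sigma$ is the indicator of an exact cover.

Conversely, given an exact cover $\sigma$, the functions
$$V_2=z\sum_i\sigma_i\chi(t-i),\qquad V_1=z\sum_{i,e}\sigma_i\iota_{ie}\,\chi(s-e)\,(1-\chi(t-i))\mathbf 1_{t>i}$$
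satisfy (T1)–(T4). Their derivatives up to order $k$ are bounded by $C$.

Each condition concerns $b\cdot V(P)=b_1V_1(P)+b_2V_2(P)$ for some $b\in\{(1,0),(0,1),(1,1)\}$.

*The instance.* Let $B=4(M+L)$, which we may assume large. Put
$$\delta=B^{-4k},\qquad\rho=\delta^A,\qquad T=\rho^{d-2k},\qquad\omega=T\delta^{-3},$$
with an integer $A$ chosen below. Let $o$ be the center of $\mathcal X$, and use local coordinates $\xi$ defined by $x=o+\rho\xi$. For $y\in\mathbb R^n$, $a,P\in\mathbb R^2$, and $x'\in[-\frac12,\frac12]^{d-n-4}$, write $[y,a,P,x']$ for the point $\xi=(\delta y,\delta a,P/B,x')$.

Let $P$ and $x'$ range over grids of step $\delta^3$, and place the examples as follows.

- Every point of $\rho\mathbb Z^d\cap\mathcal X$ other than $o$ is a hard point.
- For each condition $b\cdot V(P)\in\{0,z\}$ and each $l$, the point $[y_l,a_lb,P,x']$ is hard, and $[y_l,0,P,x']$ has label $y_l$.
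- For each condition $b\cdot V(P)=v$ in (T4), the point $[0,0,P,x']$ has label $0$, and $[0,b,P,x']$ has label $v$.

The numbers $a_l,y_l$ are rounded to rationals with accuracy $\delta^{A'}$, where $A'$ is a large constant chosen after $A$.

We have $h\le C\rho$ and $\mu\le\rho^{d-2k}\delta^{-C}$, with $C$ independent of $A$. Since $\theta(2k-d)<1$, a large $A$ gives $h\le\mu^{-\theta}$. The size $N$ is bounded by a fixed power of $1/\delta$.

*An exact cover gives a small optimum.* Fix $z_0\in K$ and a smooth cutoff $\psi(\xi)$ that equals $1$ on $[-\frac12,\frac12]^d$ and has support in $(-1,1)^d$. Put
$$f=z_0+\psi(\xi)\,(y+a\cdot V(P)-z_0).$$
Then $\|f\|^2\le CTB^{2k}\delta^{-2}$. Up to errors $C\delta^{A'}$, this function fits all labels and satisfies all hard constraints. The hard points are separated by a power of $\delta$ independent of $A'$. So, for large $A'$, disjoint bumps remove their errors at negligible cost. Hence
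$$E^o\le CT\delta^{-5/2}.$$

*A small optimum gives an exact cover.* Let $f$ be feasible with $E(f)\le\varepsilon^2T\delta^{-3}$, where $\varepsilon$ is a small constant. Every label is then fitted within $\varepsilon$.

The function $g(\xi)=f(o+\rho\xi)$ satisfies $\|D^kg\|_{L^2}\le C\varepsilon\delta^{-3/2}$. It is bounded on the hard points $\{1,\dots,k\}^d$, which determine polynomials of degree less than $k$. The Poincaré inequality therefore gives
$$\|g\|_{W^{k,2}([-1,k]^d)}\le C\varepsilon\delta^{-3/2}.$$
By (6), $g$ varies by at most $C\varepsilon$ over distances $C\delta^3$. Thus the labels and hard constraints hold within $C\varepsilon$ for all $x'$ and all $P$ on the relevant segments.

By Fubini's theorem, for some $x'$ the restriction of $g$ to the other $n+4$ variables has $W^{k,2}$ norm at most $C\varepsilon\delta^{-3/2}$. Since $2k\ge d+1\ge n+7$, this also bounds its $C^{1,1/2}$ norm. Let $V_1(P),V_2(P)$ be the partial derivatives of $a\mapsto g[0,a,P,x']$ at $a=0$. They are continuous, and for bounded $y,a$,
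$$\big|g[y,a,P,x']-g[y,0,P,x']-a\cdot V(P)\big|\le C\delta^{3/2}\cdot\varepsilon\delta^{-3/2}=C\varepsilon.$$
By (2), conditions (T1)–(T4) hold within $|z|/10$ if $\varepsilon$ is small. So an exact cover exists.

The ratio between the two bounds on $E^o$ is at least $c\delta^{-1/2}$, which exceeds a fixed power of $N$. ∎

**Proof of Theorem IV.1.** Take the center of $\mathcal X$ as the origin. The Gaussian space consists of the functions [20]
$$f(x)=e^{-|x|^2/2}\sum_\alpha c_\alpha x^\alpha,\qquad\|f\|^2=\sum_\alpha\alpha!\,|c_\alpha|^2<\infty. \tag{9}$$
After an affine change of $v$, the set in (1) and (2) is $\{-z,z\}$.

We reduce from Partition [19]: given positive integers $w_1,\dots,w_M$ of total bit length $N_0$, decide whether $\sum\sigma_iw_i=0$ for some signs $\sigma_i$. Appending triples $D,D,2D$ with $D$ larger than the current sum, we may assume that $r=M-2$ is odd and at least $q$. Below, $A$ denotes quantities bounded by $2^{\operatorname{poly}(N_0)}$ independently of a small parameter $\eta$.

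Put $b_i=1/\big(w_i\prod_{i'\ne i}(i-i')\big)$. By divided differences, vectors $v_1,\dots,v_M$ satisfy $\sum w_iv_i=0$ exactly when
$$v_i=b_iH(1,i)\quad\text{for a homogeneous polynomial }H:\mathbb R^2\to\mathbb R^n\text{ of degree }r. \tag{10}$$
The largest coefficient $|H|$ of $H$ is then at most $A\max|v_i|$.

*The instance.* Put $\delta=\eta^r$, $\omega=(\delta\eta)^{-2r}$, and $J=Mq$. All examples have the form $x=\delta\xi$ with $\xi\in\mathbb R^3\times\{0\}$.

- The $J$ hard points are $\xi=(s_{il},\,i\,s_{il},\,l)$, where $s_{il}^r=a_lb_i$.
- The points $\xi=(\eta\alpha_1,\eta\alpha_2,l)$, for nonnegative integers with $\alpha_1+\alpha_2<r$, have label $y_l$.

The numbers $s_{il}$ and the labels are rounded with accuracy $\delta^{2J}$.

*A partition gives a small optimum.* Take $H$ from (10) with $v_i=\sigma_iz$, and a polynomial $Y$ of degree less than $q$ with $Y(l)=y_l$. Before rounding, $F(\xi)=H(\xi_1,\xi_2)+Y(\xi_3)$ satisfies the hard constraints, and it fits the labels within $A\eta^r$.

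Let $e_J$ be the Taylor polynomial of degree $J$ of the exponential, and put
$$f(x)=e^{-|x|^2/2}\,e_J(|x|^2/2)\,F(x/\delta).$$
By (9), $\|f\|\le A\delta^{-r}$. At the examples, $|f(\delta\xi)-F(\xi)|\le A\delta^{2J}$.

The hard points are $1/A$-separated in $\xi$. Their remaining errors can therefore be removed by adding $e^{-|x|^2/2}$ times a polynomial in $x/\delta$ of degree less than $J$, with coefficients at most $A\delta^{2J}$. This correction has norm at most $A\delta^J$ and values at most $A\delta^{2J}$ at the examples. Hence $E^o\le A\delta^{-2r}$.

*A small optimum gives a partition.* Let $f$ be feasible with $E(f)\le\delta^{-2r}/\eta$. The labels are fitted within $\eta^{r-1/2}$, so $f$ is bounded at all examples. Put $F(\xi)=\sum_{|\alpha|\le r}c_\alpha(\delta\xi)^\alpha$. By (9) and the Cauchy–Schwarz inequality, at every example,
$$|f(\delta\xi)-F(\xi)|\le A\delta^{r+1}\|f\|+A\delta^2\le A\eta^{r-1/2}.$$

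Since $F$ has total degree at most $r$, its restriction to the plane $\xi_3=l$ is $H+F_l$. Here $\deg F_l<r$, while $H$ is homogeneous of degree $r$ and *independent of $l$*. The labeled points of this plane determine polynomials of degree less than $r$, at a loss of $A\eta^{-(r-1)}$. So the coefficients of $F_l-y_l$ are at most $A(\eta^{1/2}+\eta|H|)$. With $v_i$ as in (10), the hard constraints give
$$\operatorname{dist}(a_lv_i+y_l,K)\le A(\eta^{1/2}+\eta|H|).$$

As $K$ is bounded, $|H|\le A+A\eta|H|$, and thus $|H|\le A$ for small $\eta$. By (2), each $v_i$ is within $A\eta^c$ of some $\sigma_iz$. Since $\sum w_iv_i=0$, the integer $\sum\sigma_iw_i$ has modulus at most $A\eta^c<1$, so it vanishes.

Choose $\log_2(1/\eta)$ to be a large fixed power of $N_0$. Since $N\le\operatorname{poly}(N_0)\log(1/\eta)$, the gap $1/(A\eta)$ exceeds $2^{N^{1-\varepsilon}}$. ∎

For regular $K$, we introduce slack variables. Put
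$$O=\mathbb R^n\times[0,\infty)^{\check m},\qquad\Psi(z,t)=(\phi(z),\ \check\phi(z)-t),\qquad K'=O\cap\{\Psi=0\}.$$
The *lift* $z\mapsto(z,\check\phi(z))$ is a homeomorphism of $K$ onto $K'$.

**Lemma A.1.** For some $\varepsilon_0>0$, there is a smooth map $\Pi$ on the closed $\varepsilon_0$-neighborhood $U$ of $K'$ such that
$$\Pi(U\cap O)\subset K',\qquad|\Pi(\zeta)-\zeta|\le C|\Psi(\zeta)|.$$
It can be evaluated in time polynomial in the required number of bits.

*Proof.* For $\zeta=(z,t)$, let $D=\operatorname{diag}(I_n,t_1^2,\dots,t_{\check m}^2)$. We seek $\Pi(\zeta)=\zeta+D\Psi'(\zeta)^T\lambda$ with $\Psi(\Pi(\zeta))=0$. On $K'$, the derivative of this equation at $\lambda=0$ is $\Psi'D\Psi'^T$. A vector in its kernel vanishes on the inactive inequalities and gives a linear relation among the other gradients. By regularity it is zero.

The implicit function theorem and compactness give a smooth solution with $|\lambda|\le C|\Psi(\zeta)|$, computable by Newton's method. Each slack $t_i$ becomes $t_i(1-t_i\lambda_i)$, which has the same sign for small $\varepsilon_0$. ∎

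Projecting onto $O$ before applying $\Pi$ gives a Lipschitz retraction $\Pi_+:U\to K'$. Through the lift, $K$ is also a Lipschitz retract of a neighborhood.

**Proof of Theorem V.1.** Put $h_0=c_0\mu^{-\theta^*}$, with $c_0\le1$. Since $|\mathcal X_H|\ge ch_0^{-d}$, both $\mu$ and $1/h_0$ are polynomial in $N$. A constant function shows that $E^o\le C\mu$.

*Preliminaries.* Suppose that $\|f\|^2\le C\mu$ and $|f|\le C$ on $\mathcal X_H$. By (3) and (4), on sets of diameter $\sqrt d\,h_0$,
$$\operatorname{osc}f\le Cc_0^{1-d/p}\|f\|_\infty^{1-2/p}. \tag{11}$$
It follows that $\|f\|_\infty\le C$, and then that this oscillation is as small as we wish when $c_0$ is small.

In particular, nearly optimal functions are bounded. By (5), lifting the functions and labels changes $E^o$ by a bounded factor. Deleting the slacks does not increase $E$. We may therefore work in the lifted problem and write $K$ for $K'$.

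Fix a feasible $f$ with $E(f)\le2E^o$. By (11), $f$ stays close to a single component of $K$. The algorithm is run for each component and keeps the output with the least $\hat E$. We analyze the run for the component close to $f$, and call that component $K$.

Choose Lipschitz homotopy equivalences $\Gamma:K\to\mathbb T^r$ and $\Gamma':\mathbb T^r\to K$, with a Lipschitz homotopy from the identity to $\Gamma'\Gamma$. They exist because both spaces are Lipschitz neighborhood retracts. Extend $\Gamma$ near $K$ by composing with $\Pi_+$.

Near the graph of $\Gamma|_K$, the maps $(z,\vartheta)\mapsto\Pi_+(z)$ and $(z,\vartheta)\mapsto\Gamma'(\vartheta)$ are homotopic: follow the chosen homotopy, and then the image under $\Gamma'$ of the short geodesic from $\Gamma(z)$ to $\vartheta$. Use a cutoff as the homotopy parameter, and the value $\Gamma'(\vartheta)$ far from the graph. This gives $\delta_0>0$ and a globally defined Lipschitz map $\Lambda(z,\vartheta)\in K$ with
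$$\Lambda(z,\vartheta)=\Pi_+(z)\quad\text{if }\operatorname{dist}(z,K)\le\delta_0\text{ and }\operatorname{dist}_\infty(\vartheta,\Gamma(z))\le\delta_0. \tag{12}$$

Choose $\delta$ small in terms of $\varepsilon_0$, $\delta_0$, and the Lipschitz constants of these maps. Then choose $c_0$ small in terms of $\delta$. The maps $\Gamma$ and $\Lambda$ are needed only on bounded sets and to fixed accuracy, so they can be stored as finite tables.

*Step 1: convex relaxation.* Apply Proposition III.1 to the intersection of $O$ with a box containing all components of the lifted set. We obtain $u$ with $u(\mathcal X_H)\subset O$ and $E(u)\le CE^o$. In particular,
$$\omega\sum_\kappa|u(x_\kappa)-f(x_\kappa)|^2\le CE^o. \tag{13}$$

Let $\mathcal G$ be the grid in $\mathcal X$ with dyadic step $h_1\in(h_0/2,h_0]$. By (11), $u$ is bounded, both $u$ and $f$ oscillate by at most $\delta$ on grid cells, and $\operatorname{dist}(f,K)\le\delta$ everywhere. For a function $v$ on $\mathcal G$, put
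$$e(v)=h_1^{d-p}\sum_{\xi\sim\xi'}|v(\xi)-v(\xi')|^p,$$
where the sum is over neighboring grid points. By (4), restricting a function $v$ to $\mathcal G$ gives $e(v)\le C\int|Dv|^p$. Conversely, the multilinear interpolant of a grid function satisfies $\int|Dv|^p\le Ce(v)$.

*Step 2: winding.* Let $\xi_\kappa$ be a vertex of a cell containing $x_\kappa$. Compute a set $I$ containing every $\kappa$ with $\operatorname{dist}(u(\xi_\kappa),K)\le4\delta$, and none for which this distance exceeds $5\delta$. For $\kappa\in I$, let $g_\kappa\in\mathbb Q^r$ represent $\Gamma(u(\xi_\kappa))$ within $\delta$.

For each $j\le r$, minimize
$$e(\vartheta_j)+\omega\,\#\{\kappa\in I:\ \operatorname{dist}(\vartheta_j(\xi_\kappa)-g_{\kappa j},\mathbb Z)>\delta_0/2\} \tag{14}$$
over $\vartheta_j:\mathcal G\to h_1\mathbb Z\cap[-C\mu,C\mu]$. Ishikawa [13] showed that a sum of arbitrary one-variable costs and convex functions of pairwise differences, over a finite arithmetic progression, is minimized by a minimum cut of polynomial size. Thus (14) is minimized exactly in polynomial time. Call $\kappa$ *bad* if $\kappa\notin I$ or if it is counted in (14) for some $j$.

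For comparison, lift $\Gamma\circ f$ from $\mathbb T^r$ to $\mathbb R^r$, starting in $[0,1]^r$, and round its grid values to multiples of $h_1$. By (3) and (4), the result is in the allowed range and has $e\le CE^o$. If $|u(x_\kappa)-f(x_\kappa)|\le\delta$, then $\kappa\in I$ and this competitor does not pay for $\kappa$. By (13), the other indices have total weight at most $CE^o$. Therefore
$$e(\vartheta)+\omega\,\#\{\text{bad }\kappa\}\le CE^o. \tag{15}$$

*Step 3: smoothing.* Put $w=\Lambda(u,\vartheta)$ on $\mathcal G$. Then $e(w)\le C(e(u)+e(\vartheta))\le CE^o$. In the runs for other components we still have $e(w)\le C\mu$, by comparison with a constant in (14). Hence, in every run, neighboring values of $w$ differ by at most $Cc_0^{1-d/p}$.

Compute rational values $w'\in O$ within $\delta/4$ of $w$. Starting from $\mathcal X$, bisect each dyadic cube $Q$ as long as $w'$ oscillates by more than $\delta$ on $3Q\cap\mathcal G$. Cubes of side $h_1$ are never split. Touching final cubes have sides within a factor $2$: otherwise the triple of the smaller cube's parent would lie in the triple of the larger cube.

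Extend $w$ multilinearly and fix $d<p'<p$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For a final cube $Q\ne\mathcal X$ of side $\ell_Q$, apply (4) on the triple of its parent, intersected with $\mathcal X$. This gives $\ell_Q^{-p'}\le C\mathcal M(|Dw|^{p'})$ on $Q$. The maximal inequality in $L^{p/p'}$ yields
$$\sum_Q\ell_Q^{d-p}\le C(1+e(w))\le CE^o.$$

Take a piecewise rational $C^k$ Whitney partition of unity $\psi_Q$, with supports in $\frac98Q$ and $|D^i\psi_Q|\le C\ell_Q^{-i}$. Put $\tilde w=\sum_Q\psi_Q\,w'(\xi_Q)$, where $\xi_Q$ is a vertex of $Q$. Then $\tilde w$ has values in $O$, and $\|\tilde w\|^2\le C\sum\ell_Q^{d-p}$. Moreover, $|\tilde w(x)-w(\xi)|\le2\delta$ whenever $\xi$ is a vertex of a cell containing $x$. If $\kappa$ is not bad, (12) and the choice of $\delta$ give $|\tilde w(x_\kappa)-u(x_\kappa)|\le\varepsilon_0/4$.

*Step 4: rounding.* Put
$$s=\tilde w+\chi\big(|u-\tilde w|/\varepsilon_0\big)(u-\tilde w),\qquad\hat f=\Pi\circ s.$$
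The values of $s$ lie within $2\delta+\varepsilon_0/2\le\varepsilon_0$ of $K$. At hard points they are convex combinations of points of $O$. By Lemma A.1, $\hat f$ is feasible.

By (5), $\|\hat f\|\le C(1+\|u\|+\|\tilde w\|)$. Bad indices have bounded loss. For the others, $s(x_\kappa)=u(x_\kappa)$. So, in every run,
$$E(\hat f)\le C\Big(E(u)+\sum_Q\ell_Q^{d-p}+\omega\,\#\{\text{bad }\kappa\}+\omega\sum_\kappa|\Psi(u(x_\kappa))|^2\Big).$$
We take as $\hat E$ an upper estimate of the right-hand side, using the bound for $E(u)$ returned in Step 1.

In the run under analysis, the first three terms are at most $CE^o$. For the last, use $|\Psi(u)|\le C|u-f|+|\Psi(f)|$ and (13). Since $\Psi\circ f$ vanishes on $\mathcal X_H$, (5) and (7) give
$$\mu\|\Psi\circ f\|_\infty^2\le C\mu h^{2k-d}E^o\le CE^o.$$
Thus $\hat E\le CE^o$. ∎

**Proof of Theorem V.2.** We use the following result [21], in the form stated in [11]. For every constant $\alpha>1$, given $S_1,\dots,S_M$ covering $\{1,\dots,L\}$ and an integer $\tau$, it is NP-hard to distinguish the existence of an exact cover by $\tau$ sets from the absence of any cover by fewer than $\alpha\tau$ sets.

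Fix a $C^k$ map $g:\mathbb R^j\to K$ that equals a constant $z_0$ outside $(-1,1)^j$ and represents a nonzero class in $\pi_j(K,z_0)$. We may take $g$ computable in polynomial time: approximate a lifted continuous representative by a B-spline expansion with rational coefficients in $O$, apply $\Pi$, and delete the slacks.

*The instance.* Put $\rho=1/(20M(L+1))$ and $T=\rho^{j-2k}$. On $\mathcal X$, use the coordinates
$$\xi=\rho^{-1}(x_1-\tfrac12,\dots,x_j-\tfrac12),\qquad t=(L+1)x_{j+1},\qquad s=2x_{j+2}-1,$$
together with the remaining coordinates $x'$. In $\mathbb R^j$, define
$$c_i(t)=\Big(4i,\ 4\sum_{e\in S_i}\chi(t-e),\ 0,\dots,0\Big),\qquad W_i(t)=c_i(t)+(-1,1)^j,$$
$$B=[-2,4M+2]\times[2,6]\times[-2,2]^{j-2}.$$
The cubes $W_i(t)$ are disjoint. The cube $W_i(e)$ lies in $B$ if $e\in S_i$, and misses $B$ otherwise.

Prescribe a continuous map $\psi$ on the union $Z$ of three closed sets, for all $x'$ and all $e\in\{1,\dots,L\}$:

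- for $s\le0$ and $\xi\notin\bigcup_iW_i(t)$, put $\psi=z_0$;
- for $t=e$, $s\ge0$, and $\xi\in\partial B$, put $\psi=z_0$;
- for $t=e$, $s=1$, and $\xi\in B$, put $\psi=g(\xi-(0,4,0,\dots,0))$.

Let $\varepsilon$ be a small constant, $\omega=\lceil MT/\varepsilon^2\rceil$, and $\zeta=1/\omega$. The supervised examples are the points of $Z$ on the grid of step $\zeta$ in these coordinates. Their labels are the values of $\psi$, rounded with accuracy $\mu^{-1/2}$. Let $\mathcal X_H$ be a grid with fill distance at most $\min(\zeta,\mu^{-\theta})$. The instance has polynomial size.

*Upper bound.* Let $I$ be an exact cover with $\tau$ sets. For $i\in I$, put
$$P_i(t,s)=c_i(t)-\Big(4i\,\chi(s-1)\sum_{e\in S_i}\chi(2(t-e)),\ 0,\dots,0\Big),$$
and let $f=z_0+\sum_{i\in I}\big(g(\xi-P_i)-z_0\big)$.

A point $P_i$ moves in its first coordinate only while its second coordinate is $4$. By exactness, all the other $P_{i'}$ then have second coordinate $0$. So the summands have disjoint supports, $f$ takes values in $K$, and $f=\psi$ on $Z$. Its $x$-derivatives of order $1\le\nu\le k$ are bounded by $C\rho^{-\nu}$ and supported on a set of volume at most $C\tau\rho^j$. Hence $E^o\le C\tau T$.

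*Lower bound.* Let $f$ be feasible with $E(f)\le MT$. By the choice of $\omega$ and by (6), $|f-\psi|\le C\varepsilon$ on $Z$, and $\operatorname{dist}(f,K)\le C\varepsilon$ on $\mathcal X$. Extend $\psi-f$ from $Z$ by Tietze's theorem, add the extension to $f$, and retract onto $K$. This gives a continuous $f':\mathcal X\to K$ with $f'=\psi$ on $Z$ and $|f'-f|\le C\varepsilon$.

For $s\le0$, the restriction of $f'$ to $\overline{W_i(t)}$ defines a class in $\pi_j(K,z_0)$, independent of $(t,s,x')$. Let $I$ consist of the indices whose class is nonzero. At $t=e$, the class of $f'$ on $B$ is constant for $s\in[0,1]$ and is nonzero at $s=1$. At $s=0$, it follows that some $i\in I$ has $e\in S_i$. So $I$ is a cover.

A map of sufficiently small oscillation is null-homotopic, by straight segments followed by the retraction. Hence, for small $\varepsilon$, $f$ has oscillation at least $c$ on $W_i(t)$ whenever $i\in I$ and $s\le0$. Apply (4) in dimension $j$ on these cubes, integrate over the other variables, and use (3):
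$$C\,E(f)\ge\int_{\mathcal X}|Df|^p\ge c|I|\rho^{j-p}=c|I|T.$$

A minimum cover has at most $M$ sets. So, whether or not $E^o\le MT$, the optimum is at least $cT$ times the size of a minimum cover. The gap is therefore at least $c\alpha$, and $\alpha$ is arbitrary. ∎

**Proof of Theorem V.3.** Part (i) follows from Proposition III.1 and Theorem III.3.

For (ii), suppose first that every component is homotopy equivalent to a torus. Since $\theta>\theta^*$, Theorem V.1 applies once $\mu$ exceeds a constant. For bounded $\mu$, a constant function is optimal within a bounded factor.

Conversely, suppose that the problem is tractable. By Theorem V.2, each component has $\pi_j=0$ for $2\le j\le n$. It is a finite simplicial complex of dimension at most $n$ [18]. By the theorems of Hurewicz and Whitehead, its universal cover is contractible. Its fundamental group is therefore torsion-free [22]. Being finitely generated and abelian, this group is $\mathbb Z^r$, and the component is homotopy equivalent to $\mathbb T^r$. ∎

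## REFERENCES

[1] G. Gnecco, M. Gori, S. Melacci, and M. Sanguineti, "Learning with mixed hard/soft pointwise constraints," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, 2015.

[2] G. Gnecco, M. Gori, S. Melacci, and M. Sanguineti, "Foundations of support constraint machines," *Neural Comput.*, vol. 27, 2015.

[3] M. Diligenti, M. Gori, M. Maggini, and L. Rigutini, "Bridging logic and kernel machines," *Mach. Learn.*, vol. 86, 2012.

[4] F. Giannini, M. Diligenti, M. Gori, and M. Maggini, "On a convex logic fragment for learning and reasoning," *IEEE Trans. Fuzzy Syst.*, vol. 27, 2019.

[5] C. Fefferman and B. Klartag, "Fitting a $C^m$-smooth function to data," I, *Ann. of Math.*, vol. 169, 2009; II, *Rev. Mat. Iberoam.*, vol. 25, 2009.

[6] C. Fefferman and B. Guillén Pegueroles, "Efficient algorithms for approximate smooth selection," arXiv:1905.04156, 2019.

[7] F. Steinke, M. Hein, and B. Schölkopf, "Nonparametric regression between general Riemannian manifolds," *SIAM J. Imaging Sci.*, vol. 3, 2010.

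[8] D. Fischer and H. Wendland, "Kernel-based learning of manifold-to-manifold maps from scattered data," arXiv:2607.02789, 2026.

[9] M. Bodirsky, P. Jonsson, and T. von Oertzen, "Essential convexity and complexity of semi-algebraic constraints," *Log. Methods Comput. Sci.*, vol. 8, 2012.

[10] Z. Brady, L. Guth, and F. Manin, "A hardness of approximation result in metric geometry," arXiv:1908.02824, 2019.

[11] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[12] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Comput. Math. Appl.*, vol. 43, 2002.

[13] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

[14] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

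[15] M. E. Taylor, *Partial Differential Equations III*. Springer, 1996, ch. 13.

[16] R. Arcangéli, M. C. López de Silanes, and J. J. Torrens, "An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing," *Numer. Math.*, vol. 107, 2007.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

[20] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[21] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," in *Proc. 25th ACM STOC*, 1993.

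[22] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.
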